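# Thresholding With Detected Jumps in Place of True Jumps: the Conditional Mean Square Error Recursion Under Infinite Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncation level minimizing the conditional mean square error (cMSE) of the truncated realized variance depends on the unobserved jump path. A recursion of Figueroa-López and Mancini, designed for finitely many jumps, replaces that path by the increments discarded at the previous level. We determine where this recursion goes, as the observation step $h$ tends to $0$, when the jumps are Lévy with a density regularly varying at the origin and with activity index $Y\in(0,2)$. Suppose that the volatility $\sigma$ is constant and the usual starting values are used. With probability tending to one the recursion stops, after $(Y/2+o_P(1))\log_2\frac1h$ steps. Its final level is equivalent to the optimal one, $\sqrt{(2-Y)\sigma^2h\log\frac1h}$, although $Y$ is neither supplied nor estimated. The squared level exceeds the squared optimum by a quantity equivalent to $\sigma^2h\log\log\frac1h$, whatever $Y$ is. An explicit correction, computed from the data, recovers the squared optimum up to $o_P(h)$. In contrast, for every deterministic càdlàg volatility that is bounded away from zero and not a.e. constant, unlimited iteration brings the level down to $O(\sqrt h)$ and makes the estimator inconsistent.

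## 1. Introduction

A standard description of a log price on $[0,1]$ is

$$X_t=\int_0^t\sigma(s)\,dW_s+J_t,\tag{1}$$

where $W$ is a Brownian motion and $J$ is a jump process. Given the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, $h=1/n$, the integrated variance $IV=\int_0^1\sigma(s)^2ds$ is commonly estimated by the truncated realized variance ([11])

$$TRV(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le\varepsilon\}}.$$

A low level $\varepsilon$ throws away Brownian variation, while a high one lets jumps in.

The criterion $cMSE(\varepsilon)=E[(TRV(\varepsilon)-IV)^2\,|\,J]$ was introduced in [7] to balance these errors for the jump path at hand. For constant $\sigma$ and finite activity jumps, its minimizer $\bar\varepsilon$ is equivalent to $\sqrt{2\sigma^2h\log\frac1h}$. For symmetric $Y$-stable jumps, [9] obtained

$$\bar\varepsilon^{\,2}=\sigma^2h\Big[(2-Y)\log\tfrac1h+(Y-1+o_P(1))\log\log\tfrac1h\Big].\tag{2}$$

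For the unconditional error and tempered stable jumps with $Y>1$, [5] gives the same expansion, together with the next term.

None of these levels is observable. Several authors make an optimal level feasible by iterating a formula in which the unknown parameters are estimated ([8], [6], [5]). In [5] this requires moment estimates of $Y$ and of the jump intensity. The closest asymptotic theory is that of [3], for the iteration $\varepsilon\mapsto\sqrt{q_n\,TRV(\varepsilon)}$. There the user prescribes the rate $q_n$, which must exceed $2h\log\frac1h$, and the iteration tunes the volatility factor.

Section 5 of [7] proposes a different scheme, with no prescribed rate. The increments exceeding the current level are declared to be the jumps, the others are used to estimate $\sigma$, and the first order condition of the cMSE problem is solved again. The simulations in [7] are favourable, but we know of no asymptotic analysis of this scheme.

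The aim of this paper is to answer the following question: *under infinite activity, does this recursion find the level (2)?* There is a good reason to expect that it does not. The constant $2-Y$ in (2) comes from the jumps below the threshold, and the recursion sets exactly those jumps to zero.

We work with Lévy jumps whose density is regularly varying at the origin. For constant volatility we find the following.

- The recursion does find the constant $2-Y$ (Theorems 1 and 3). For stable jumps its limit satisfies (2) with $Y-1$ replaced by $Y$.
- The discrepancy in the second order term leaves the jump bias of $TRV$ uncompensated. Its leading term does not depend on the jumps, and an explicit correction removes the discrepancy up to $o_P(h)$ (Theorem 2).
- The adaptation takes order $\sqrt{\log n/\log\log n}$ steps to appear. The recursion stops exactly after about $\frac Y2\log_2n$ steps, so that its running time yields a consistent estimator of $Y$ (Theorem 3).

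The mechanism is different from the one behind (2). In the fictitious model built by the recursion, a discarded increment lying near the threshold has a fair chance of falling back below it. Such increments stand in for the missing small jumps. They fall short by a factor of order $\sqrt{\log n}$, and the Gaussian tail converts this factor into a second order shift. The resulting comparison of observed exceedances with a Gaussian tail is reminiscent of false discovery rate thresholding, whose adaptation to unknown sparsity was proved in [1].

The same mechanism makes the recursion fragile. If the volatility is not constant, large Brownian increments are mistaken for an abundant supply of jumps at every high level. The recursion then keeps descending, and consistency is lost (Theorem 4).

Section 2 contains the setting. Section 3 studies one step of the recursion, and Section 4 its fixed points. Section 5 deals with convergence, and Section 6 with non-constant volatility. All proofs are in Appendix A.

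## 2. The framework and some preliminary results

Our main assumption is the following.

**A1.** $X=\sigma W+J$, where $\sigma>0$ is constant and $J$ is a Lévy process without Gaussian part, independent of $W$, with any drift. The image of its Lévy measure under $x\mapsto|x|$ has, near $0$, a density $k(x)/x$, where $k$ is regularly varying at $0$ with index $-Y$, $Y\in(0,2)$.

This covers stable and tempered stable processes, symmetric or not. We also use a weaker assumption.

**A2.** $X$ is given by (1), with $J$ as in A1 and $\sigma(\cdot)$ deterministic, càdlàg and bounded away from $0$. In this case we write $\sigma^2:=IV$.

Let $U$ be a standard Gaussian variable, with density $\phi$ and tail $\bar\Phi$. Define

$$a(u;m,s)=\frac1s\Big[\phi\Big(\frac{u-m}s\Big)+\phi\Big(\frac{u+m}s\Big)\Big],\qquad b(u;m,s)=\int_0^uy^2a(y;m,s)\,dy.$$

Thus $b(u;m,s)=E[(m+sU)^2;|m+sU|\le u]$. By [7], under A1 we have $cMSE'(\varepsilon)=\varepsilon^2F(\varepsilon;\sigma,\mathbf m)$, where $m_i=\Delta_iJ$ and

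$$F(\varepsilon;\sigma,\mathbf m)=\sum_{i=1}^na(\varepsilon;m_i,\sigma\sqrt h)\Big(\varepsilon^2+2\sum_{l\ne i}b(\varepsilon;m_l,\sigma\sqrt h)-2\sigma^2\Big).$$

This function is negative near $0$ and positive for large $\varepsilon$, so it has a zero.

**The recursion.** Put $\hat\sigma(\varepsilon)^2=TRV(\varepsilon)$ and $\hat m_i(\varepsilon)=\Delta_iX\,I_{\{|\Delta_iX|>\varepsilon\}}$. Given $\varepsilon_r$, let $\varepsilon_{r+1}$ be any positive solution of

$$F\big(\varepsilon_{r+1};\hat\sigma(\varepsilon_r),\hat{\mathbf m}(\varepsilon_r)\big)=0.\tag{3}$$

If $TRV(\varepsilon_r)=0$, we set $\varepsilon_{r+1}=\varepsilon_r$. We call $\varepsilon$ *self-consistent* if $TRV(\varepsilon)>0$ and $F(\varepsilon;\hat\sigma(\varepsilon),\hat{\mathbf m}(\varepsilon))=0$.

**Normalization.** We measure levels in units of $\sigma\sqrt h$, writing $t$ for the current level and $u$ for a candidate next level. Set

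$$x_i=\frac{|\Delta_iX|}{\sigma\sqrt h},\qquad s_t^2=\frac1n\sum_ix_i^2I_{\{x_i\le t\}},\qquad N(I)=\#\{i:x_i\in I\},\qquad R(t)=N(t,\infty).$$

Let $\Lambda(I)=E[N(I)]$, and let $\rho$ be the density of $\Lambda$. Let $a_i,b_i$ be the values of $a,b$ at $(u;x_iI_{\{x_i>t\}},s_t)$, and define

$$B_t(u)=\sum_i(b_i-s_t^2),\qquad g_i=\frac{u^2}2+B_t(u)-b_i,\qquad G_t(u)=\frac{\sum_ia_ig_i}{\sum_ia_i}.$$

Then (3) reads $G_t(u)=0$. With $\delta(v)=E[U^2;|U|>v]$ and $D(u,s)=s^2\delta(u/s)$, we have

$$B_t(u)=\sum_{x_i>t}b(u;x_i,s_t)-(n-R(t))D(u,s_t)-R(t)s_t^2.\tag{4}$$

Each $g_i$ increases with $u$, and $|g_i-B_t(u)|\le u^2/2$. This gives a rule that we use repeatedly:

$$\begin{aligned}B_t(u)>u^2/2&\ \Longrightarrow\ \text{all zeros of }G_t\text{ are below }u,\\ B_t(u)<-u^2/2&\ \Longrightarrow\ \text{all zeros of }G_t\text{ are above }u.\end{aligned}\tag{5}$$

**Some further notation.** We write $\ell=\log n$, $d=\sqrt{\log\ell}$, $\alpha=(2-Y)/16$, and

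$$j(x)=\frac{k(\sigma\sqrt h\,x)}x,\qquad V(x)=\frac{2n\phi(x)}x,\qquad\psi(x)=\int_x^\infty\bar\Phi(y)\,dy.$$

Here $j$ is the intensity of the absolute normalized jumps, and $V(x)$ approximates the number of Brownian exceedances of $x$. Note that $\psi(0)=\phi(0)$. The reference levels are

$$\tilde\varepsilon=\sqrt{(2-Y)\sigma^2h\ell},\qquad u_*^2=2\log\frac1{hk(\tilde\varepsilon)},\qquad z(w)=u_*+\frac w{u_*},\qquad\mathcal W=[z(-1),z(1)].$$

Put $j_*=j(u_*)$ and $V_*=V(u_*)$. Regular variation gives, for bounded $w$,

$$u_*^2\sim(2-Y)\ell,\qquad V_*\sim2\phi(0)j_*=n^{Y/2+o(1)},\qquad V(z(w))\sim V_*e^{-w}.\tag{6}$$

The letters $c,C$ denote positive constants which may change from line to line. "W.h.p." means on an event whose probability tends to one. On that event, all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the stated ranges.

## 3. Asymptotic properties of the terms within $G_t$, and one step of the recursion

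We first describe the law of the increments and its empirical counterpart.

**LEMMA 1.** *Under A1, for large $n$ and uniformly in $x$:*

- (a) $\rho(x)\ge(1-2n^{-\alpha})\,2n\phi(x)$ *for* $0<x\le\alpha\ell$;
- (b) $\rho(x)\sim2n\phi(x)+j(x)$ *for* $\ell^{1/4}\le x\le\ell^{3/4}$;
- (c) $\rho(x)\ge cj(x)$ *and* $\Lambda(x,\infty)\le(1+o(1))2n\bar\Phi(x)+Cxj(x)$ *for* $2\le x\le n^{1/3}$.

*The estimates are uniform for $\sigma$ in compact subsets of $(0,\infty)$.*

**LEMMA 2.** *Under A2, w.h.p.:*

- (a) $|N(I)-\Lambda(I)|\le C(\sqrt{\ell\Lambda(I)}+\ell)$ *for all intervals* $I$;
- (b) $s_t\le1+n^{-\alpha}$ *for* $t\le n^{1/4}$, *and* $s_t^2\le\ell$ *for all* $t$;
- (c) *if A1 holds,* $s_t^2\ge1-\delta(t)-4n^{-\alpha}$ *for all* $t$.

*Moreover, for fixed $t$, $s_t^2$ converges in probability to a constant $\Theta(t)<1$, and $\Theta(t)\to1$ as $t\to\infty$.*

In particular, $N(I)\sim\Lambda(I)$ uniformly over the intervals with $\Lambda(I)\ge\ell^2$. Under A1 we also have $s_t=1+O(n^{-\alpha})$ for $u_*-1\le t\le n^{1/4}$.

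The next expansion is the basis of the analysis.

**LEMMA 3.** *Assume A1 and fix $K\ge2$. W.h.p., for $u_*-1\le t\le K\sqrt\ell$ and $t-2d\le u\le t+1$,*

$$\frac{B_t(u)}{u^2}=(1+o(1))\big[V(t)\bar\Phi(t-u)+j(t)\psi(t-u)\big]-(1+o(1))V(u)-\zeta,\tag{7}$$

*where $cV_*/u_*\le\zeta\le C(V(t)/u_*^2+V_*/u_*)$.*

The two terms in brackets come from false and from true detections falling back below $u$. For $u=t$ near $u_*$, the balance in (7) is $V/2+\phi(0)j=V$, which explains the definition of $u_*$.

Very high levels need a separate estimate. Let

$$\varsigma_i^2=\frac1{\sigma^2h}\int_{(i-1)h}^{ih}\sigma(s)^2ds,\qquad Q(t)=\sum_i\bar\Phi(t/\varsigma_i).$$

**LEMMA 4.** *Under A2 there are $c,K_0>0$ such that, w.h.p., for all $t\ge K_0$ and with $u=t$,*

$$\min_ig_i\ge ct^2(1+Q(t))-nD(t,s_t).$$

We can now describe one step from any level $t\ge3$.

**PROPOSITION 1.** *Assume A1, and fix $K\ge2$ and $\gamma\in(0,1)$. W.h.p., every zero $u$ of $G_t$ has the following properties.*

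- (i) *If $3\le t\le z(-1)$, then $u>t$.*
- (ii) *If $t=z(w)\in\mathcal W$, then $u=z(w')\in\mathcal W$, with $e^{-w'}=\frac12(1+e^{-w})+o(1)$.*
- (iii) *If $z(1)<t\le K\sqrt\ell$, then*
$$\max\{t-(1+\gamma)d,\ z(0.1)\}<u<\max\{t-(1-\gamma)d,\ z(\log\ell)\}.$$
*If in addition $t\le z(\log\ell)$, then $u<z(1)$.*
- (iv) *If $t>z(1)$, then $u<t$.*

## 4. Self-consistent thresholds and comparison with the optimal one

Inside $\mathcal W$ the recursion can be followed one observation at a time. Each newly discarded increment lowers the next level by half of a mean spacing.

**PROPOSITION 2.** *Under A1, w.h.p., $G_t$ has exactly one zero $T(t)$ for every $t\in\mathcal W$. The map $T:\mathcal W\to\mathcal W$ is nondecreasing and, for all $t'<t$ in $\mathcal W$,*

$$\Lambda(T(t'),T(t)]=\big(\tfrac12+o(1)\big)N(t',t].\tag{8}$$

**THEOREM 1.** *Under A1, w.h.p. there is a self-consistent threshold $\hat\varepsilon\ge3\sigma\sqrt h$. Every such threshold satisfies*

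$$\hat\varepsilon^{\,2}=2\sigma^2h\log\frac1{hk(\tilde\varepsilon)}+o(h),\qquad\text{and in particular}\quad\hat\varepsilon\sim\sqrt{(2-Y)\sigma^2h\log\tfrac1h}.$$

*At most $C\log n$ of the values $|\Delta_iX|$ lie between any two such thresholds.*

If $k(x)\sim C_0x^{-Y}$, the expansion becomes

$$\hat\varepsilon^{\,2}=\sigma^2h\Big[(2-Y)\log\tfrac1h+Y\log\log\tfrac1h+Y\log\big((2-Y)\sigma^2\big)-2\log C_0+o_P(1)\Big].$$

To compare $\hat\varepsilon$ with the optimum, let

$$Z_n=\sigma^2\sum_i(\Delta_iW)^2-\sigma^2,\qquad\beta_n=\frac{\tilde\varepsilon^{\,2}k(\tilde\varepsilon)}{2-Y}.$$

Thus $Z_n$ is the error of the realized variance in the absence of jumps, and $\beta_n$ is asymptotically the quadratic variation of the jumps smaller than $\tilde\varepsilon$.

**THEOREM 2.** *Assume A1. Let $\hat\varepsilon$ be as in Theorem 1, let $\hat\sigma^2=TRV(\hat\varepsilon)$, and let $\bar\varepsilon$ minimize cMSE. Then:*

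- (i) $\hat\varepsilon^{\,2}-\bar\varepsilon^{\,2}=\sigma^2h\Big[\log\log\frac1h+\log\dfrac{\pi}{2(2-Y)}+o_P(1)\Big]$, *and* $cMSE(\bar\varepsilon)=O_P(h)$.
- (ii) $TRV(\hat\varepsilon)-\sigma^2=Z_n+(1+o_P(1))\beta_n$.
- (iii) *The observable level $\check\varepsilon$ defined by*
$$\check\varepsilon^{\,2}=\hat\varepsilon^{\,2}-\hat\sigma^2h\log\frac{\pi\hat\sigma^2h\log^2(1/h)}{2\hat\varepsilon^{\,2}}$$
*satisfies $\check\varepsilon^{\,2}=\bar\varepsilon^{\,2}+o_P(h)$ and $TRV(\check\varepsilon)-\sigma^2=Z_n+o_P(\beta_n)$.*

**Remarks.** i) For $Y<1$ we have $\beta_n=o(\sqrt h)$. Hence $\sqrt n\,(TRV(\hat\varepsilon)-\sigma^2)$ converges in law to $\mathcal N(0,2\sigma^4)$, the efficient limit.

ii) For $Y>1$, and for stable jumps with $Y=1$, we have $\beta_n\gg\sqrt h$. Then $\hat\varepsilon/\bar\varepsilon\to1$ in probability, and yet the error at $\hat\varepsilon$ is of a larger order than the error at $\bar\varepsilon$. The correction (iii) removes the leading term of this error. We do not claim that it restores the rate $\sqrt h$; other estimators attaining that rate, under further conditions, are in [10] and [4].

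## 5. Convergence of the recursion and number of steps

The natural starting level $\varepsilon_0$ is the zero of $F(\cdot\,;\hat\sigma_0,\mathbf 0)$, where $\hat\sigma_0$ is a pilot estimate. It equals $v\hat\sigma_0\sqrt h$, where $v^2/2=1+(n-1)\delta(v)$, so that $v^2\sim2\ell$. We therefore assume

$$\frac{\varepsilon_0}{\sqrt{2\sigma^2h\ell}}\xrightarrow{P}\kappa,\qquad1\le\kappa<\infty\ \text{ a.s.}\tag{9}$$

A consistent pilot gives $\kappa=1$, and the realized variance gives $\kappa^2=[X]_1/\sigma^2$. Let $\tau=\inf\{r:\varepsilon_{r+1}=\varepsilon_r\}$.

**THEOREM 3.** *Assume A1 and (9). Whichever solutions are selected in (3), the following hold.*

- (i) *W.h.p., $(\varepsilon_r)$ is nonincreasing, $\tau$ is finite, and $\varepsilon_r=\varepsilon_\tau$ for all $r\ge\tau$. The level $\varepsilon_\tau$ is one of the thresholds of Theorem 1.*
- (ii) *If $r_n$ is deterministic and $r_n\sqrt{\log\log n/\log n}\to\theta\in[0,\infty]$, then*
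$$\frac{\varepsilon_{r_n}}{\sqrt{\sigma^2h\log n}}\xrightarrow{P}\max\big\{\kappa\sqrt2-\theta,\ \sqrt{2-Y}\big\}.$$
- (iii) $\tau/\log_2n\xrightarrow{P}Y/2$.

By (ii), no bounded number of steps changes the starting level at the first order. Part (iii) reflects (8): within $\mathcal W$ the number of new detections is halved at each step, starting from $n^{Y/2+o(1)}$.

## 6. Non-constant volatility

We now apply the same recursion to data whose volatility varies.

**THEOREM 4.** *Assume A2, with $\sigma(\cdot)$ not a.e. constant. There are constants $K<\infty$ and $c>0$ such that, w.h.p.:*

- (i) *every self-consistent threshold is at most $K\sqrt h$;*
- (ii) *every run of (3), from any starting level, satisfies $\varepsilon_r\le K\sqrt h$ for all sufficiently large $r$;*
- (iii) $TRV(K\sqrt h)\le(1-c)\,IV$.

By conditioning, the result extends to a random volatility independent of $(W,J)$, with random $K$ and $c$. It concerns the recursion iterated without limit as $n\to\infty$. It therefore does not contradict the finite sample evidence in [7].

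## APPENDIX A: MAIN PROOFS

Let $\mu=J_h/(\sigma\sqrt h)$, and let $\Pi$ be its Lévy measure. The image of $\Pi$ under $y\mapsto|y|$ has density $hj$ on $(0,2n^{1/3})$.

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem ([2], Section 1.5) in the following form. For each $\gamma>0$, large $n$ and $1\le x\le y\le2n^{1/3}$,

$$c\Big(\frac yx\Big)^{-\gamma}\le\frac{y^{1+Y}j(y)}{x^{1+Y}j(x)}\le C\Big(\frac yx\Big)^{\gamma},\qquad j(x)=n^{Y/2+o(1)}x^{-1-Y}.\tag{10}$$

The middle ratio tends to $1$ when $y/x$ stays bounded. In the same range,

$$\Pi(|y|>x)\sim\frac{hxj(x)}Y,\qquad\int_{|y|\le x}y^2\,\Pi(dy)\sim\frac{hx^3j(x)}{2-Y}.\tag{11}$$

### A.1. Proof of Lemma 1

Put $p=hj(1)=n^{-8\alpha+o(1)}$. Write $\mu=\mu'+\mu''$, where $\mu''$ is the sum of the jumps of modulus greater than $1$. It is compound Poisson, with Lévy measure $\Pi''$ of mass $\lambda\sim p/Y$, and is independent of $\mu'$.

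By (11), $\operatorname{Var}\mu'=O(p)$. The drift and the compensator give $|E\mu'|\le n^{o(1)}(h^{1/2}\vee h^{1-Y/2})=o(\sqrt p)$. Therefore $E\mu'^2+E\mu'^4=O(p)$ and, for $|\vartheta|\le\alpha\ell$,

$$\log Ee^{\vartheta\mu'}\le|\vartheta||E\mu'|+\vartheta^2e^{|\vartheta|}\operatorname{Var}\mu'\le n^{-2\alpha}.$$

The density of $U+\mu'$ is $f(x)=\phi(x)E\exp(x\mu'-\mu'^2/2)$. The last display and Jensen's inequality give the first estimate below:

$$\Big|\frac{f(x)}{\phi(x)}-1\Big|\le n^{-\alpha}\ \ \text{ if }|x|\le\alpha\ell,\qquad f(x)\le e^{-\alpha\ell|x|/2}\ \ \text{ if }|x|>\alpha\ell.\tag{12}$$

The second follows from $-(x-y)^2/2\le\vartheta^2/2-\vartheta(x-y)$, with $\vartheta=\alpha\ell\operatorname{sign}x$.

Splitting according to the number of jumps in $\mu''$, the density of $U+\mu$ is

$$e^{-\lambda}(f+f*\Pi''+f_2),\qquad0\le f_2\le C\lambda^2.\tag{13}$$

Part (a) follows from the first term.

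For (b), consider $\int[f(x-y)+f(-x-y)]\,\Pi''(dy)$. By (10) and (12), the region $||y|-x|\le\ell^{1/5}$ contributes $(1+o(1))hj(x)$. The rest contributes $O(\lambda\phi(\ell^{1/5}))$. Since $hj(x)\ge p\ell^{-3}$, both this remainder and $f_2$ are negligible. Thus

$$(f*\Pi'')(x)+(f*\Pi'')(-x)\sim hj(x),\qquad\ell^{1/4}\le x\le\ell^{3/4},\tag{14}$$

and (b) follows. Keeping only the region $||y|-x|\le1$ gives the lower bound in (c).

If $\mu''$ has $q$ jumps and $|\mu''|>x$, one of the jumps exceeds $x/q$ in modulus. By (10) and (11), for $1\le x\le n^{1/3}$,

$$P(|\mu''|>x)\le\sum_{q\ge1}\frac{\lambda^{q-1}}{q!}\,q\,\Pi\Big(|y|>1\vee\frac xq\Big)\le Chxj(x)\sum_{q\ge1}\frac{\lambda^{q-1}q^4}{q!}\le Chxj(x).\tag{15}$$

Finally,

$$P(|U+\mu|>x)\le P(|U+\mu'|>x)+\lambda P(|U+\mu'|>x/2)+P(|\mu''|>x/2).$$

By (12), $P(|U+\mu'|>x)\le(1+n^{-\alpha})2\bar\Phi(x)+n^{-10}$. By (10), $\lambda\bar\Phi(x/2)\le Chxj(x)$. This proves (c). Changing $\sigma$ within a compact set changes $j$ by bounded factors, and all the estimates remain uniform. ∎

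### A.2. Proof of Lemma 2

We have $x_i=|\varsigma_iU_i+\mu_i|$, where the $U_i$ and $\mu_i$ are independent copies of $U$ and $\mu$. The $\varsigma_i$ lie in a fixed compact subset of $(0,\infty)$, and $n^{-1}\sum\varsigma_i^2=1$.

(a) Cut $(0,\infty)$ into $n$ intervals of $\Lambda$-mass one. Apply Bernstein's inequality to each of the at most $n^2$ unions of consecutive intervals. Any interval lies between two such unions, possibly empty, whose masses differ by at most $2$.

(b) For $t\le n^{1/4}$, Minkowski's inequality gives

$$s_t\le\Big(\frac1n\sum\varsigma_i^2U_i^2\Big)^{1/2}+\Big(\frac1n\sum\mu_i^2\wedge n^{1/2}\Big)^{1/2}.$$

The first term is $1+O_P(n^{-1/2})$. By (15), $E[\mu^2\wedge n^{1/2}]\le n^{-4\alpha+o(1)}$, so Markov's inequality gives the first claim. The second holds because $s_\infty^2\to[X]_1/\sigma^2$ in probability.

(c) Let $t\le\ell^{3/4}$. Lemma 1(a) gives $Es_t^2\ge1-\delta(t)-2n^{-\alpha}$. Since $s_t^2=n^{-1}\int_0^t2yN(y,t]\,dy$, part (a) gives $|s_t^2-Es_t^2|\le C\ell^2n^{-1/2}$. For larger $t$, use the monotonicity of $s_t$ and $\delta(\ell^{3/4})\le n^{-1}$.

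The last assertion follows from Chebyshev's inequality and $\mu\to0$ in probability, with $\Theta(t)=1-\int_0^1D(t,\sigma(s)/\sigma)\,ds$. ∎

### A.3. Proof of Lemma 3

In the stated range, $j(t)\asymp V_*$. By Lemmas 1(c) and 2(a),

$$R(t)\sim\Lambda(t,\infty),\qquad cu_*V_*\le\Lambda(t,\infty)\le C(V(t)+u_*V_*).$$

Hence $\zeta=R(t)s_t^2/u^2$ has the stated bounds. Since $R(t)=o(n)$ and $u^2|s_t^2-1|\to0$, we also have $(n-R(t))D(u,s_t)\sim u^2V(u)$. It remains to treat the sum in (4).

For all $x$ and $s$,

$$(u-\sqrt u)^2\Big[\bar\Phi\Big(\frac{x-u}s\Big)-\bar\Phi\Big(\frac{x-u+\sqrt u}s\Big)\Big]\le b(u;x,s)\le u^2\bar\Phi\Big(\frac{x-u}s\Big).\tag{16}$$

For $M>0$, the ratio $\bar\Phi(y+M)/\bar\Phi(y)$ is nonincreasing in $y$, by log-concavity. The two bounds in (16) are therefore equivalent, uniformly in $x\ge u-1$ and $s\in[1/2,2]$.

Thus it suffices to prove that $\sum_{x_i>t}\bar\Phi((x_i-u)/s_t)\sim H$, where $H$ is the bracket in (7). Since $t-u\le2d$, we have $H\ge c\ell^{-4}\Lambda(t,\infty)$.

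The terms with $x_i>t+\ell^{1/4}$ add up to at most $R(t)e^{-\sqrt\ell/4}=o(H)$. In the other terms, $s_t$ can be replaced by $1$ with relative error $o(1)$. By integration by parts and Lemma 2(a), their sum then differs from

$$\int_t^{t+\ell^{1/4}}\bar\Phi(x-u)\rho(x)\,dx$$

by $O(\sqrt{\ell\Lambda(t,\infty)})$. This is $o(H)$, because $\Lambda(t,\infty)\ge n^{Y/3}$.

Now use Lemma 1(b). The jump part of the integral is equivalent to $j(t)\psi(t-u)$. A fraction $1-o(1)$ of the Gaussian tail beyond $t$ lies in $(t,t+t^{-1/2}]$, and there $\bar\Phi(x-u)\sim\bar\Phi(t-u)$. So the Gaussian part is equivalent to $V(t)\bar\Phi(t-u)$. ∎

### A.4. Proof of Lemma 4

Apply Lemma 1 to each $x_i/\varsigma_i$. For large $K_0$ and $K_0\le t\le n^{1/4}$ we get

$$\Lambda(t,t+1]\ge c(Q(t)+j(t)),\qquad\Lambda(t,\infty)\le C(Q(t)+tj(t))\le Ct\,\Lambda(t,t+1].\tag{17}$$

For $t>\ell^{3/4}$, the first inequality uses $Q(t)\le n^{-10}\le j(t)$.

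By Lemma 2 we may assume that $s_t\in[1/2,2]$ in this range. Then $b(t;x,s_t)\ge ct^2$ for $x\in(t,t+1]$, and so

$$g_i\ge\frac{t^2}2+ct^2\big(N(t,t+1]-1\big)_+-(R(t)+1)s_t^2-nD(t,s_t).$$

Without its second term, this bound holds for every $t$. There are three cases.

If $t\le n^{1/4}$ and $\Lambda(t,t+1]\ge\ell^2$, then (17) and Lemma 2(a) show that the third term is $O(t\Lambda(t,t+1])$. For large $K_0$ it is absorbed by half of the second term, and what remains is at least $ct^2Q(t)$.

If $t\le n^{1/4}$ and $\Lambda(t,t+1]<\ell^2$, then $j(t)\le C\ell^2$, and (10) forces $t\ge n^{Y/7}$. Hence $Q(t)\le1$ and $R(t)\le Ct\ell^2=o(t^2)$.

If $t>n^{1/4}$, then $Q(t)\le1$ and $(R(t)+1)s_t^2\le(R(n^{1/4})+1)\ell\le n^{Y/4+o(1)}=o(t^2)$. ∎

### A.5. Proof of Proposition 1

In each case we find the sign of $B_t$ at a suitable point and apply (5). All the margins obtained for $B_t(u)/u^2$ are at least $n^{Y/3}$.

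(i) First let $3\le t\le u_*-1$. Here $tj(t)\le\ell^2j_*=o(V(t))$, so $R(t)\le(1+o(1))V(t)\le0.01n$.

For $t\ge3$ one has $\delta(t)<0.03$ and $t^2\delta(t)<0.27$. By Lemma 2(c), $s_t\ge0.98$ and $t^2(s_t^{-2}-1)\le0.28$. Thus

$$D(t,s_t)\ge2s_tt\,\phi(t/s_t)\ge1.7\,t\phi(t).$$

By (16), each summand in (4) is at most $t^2/2$ when $u=t$. Hence $B_t(t)\le(0.51-0.84)\,t^2V(t)$.

Next let $u_*-1\le t\le z(-1)$. Then $V(t)\ge(e+o(1))V_*$, and (6) and (7) give $B_t(t)\le-t^2V(t)/4$.

(ii) For $|w|,|w'|\le1$, (6) and (7) give

$$\frac{B_{z(w)}(z(w'))}{u_*^2V_*}=\frac{1+e^{-w}}2-e^{-w'}+o(1).$$

The limiting expression increases in $w'$, and its zero lies in $(-0.63,0.39)$. The claim follows.

(iii) For fixed $y>0$, both $\bar\Phi(yd)$ and $\psi(yd)$ are $\ell^{-y^2/2+o(1)}$. In the present range, $V(t)\le V_*$ and $\zeta\asymp V_*\ell^{-1/2}$. We test four points.

- At $u=t-(1+\gamma)d$, the bracket in (7) is $o(\zeta)$, so $B_t(u)/u^2\le-\zeta/2$.
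- The point $u=z(0.1)$ needs testing only if $z(0.1)\ge t-(1+\gamma)d$. Then $B_t(u)/(u^2V_*)\le\frac1{2e}+\frac12-e^{-0.1}+o(1)<0$.
- At $u=\max\{t-(1-\gamma)d,z(\log\ell)\}$, the bracket is at least $V_*\ell^{-(1-\gamma)^2/2+o(1)}$. It dominates both $\zeta$ and $V(u)\le V_*/\ell$.
- If $t\le z(\log\ell)$ and $u=z(1)$, then $t-u\to0$, and $B_t(u)/(u^2V_*)\ge\frac12-\frac1e+o(1)>0$.

(iv) For $t\le2\sqrt\ell$ this follows from (iii). For $t>2\sqrt\ell$, Lemma 2(b) gives $nD(t,s_t)\le1$. By Lemma 4, all the $g_i$ are positive at $u=t$, hence also at every $u\ge t$. ∎

### A.6. Proof of Proposition 2

By Proposition 1(ii), all zeros of $G_t$ lie in $\mathcal W$. Write

$$G=\frac{u^2}2+B-\bar b,\qquad\bar b=\frac1A\sum a_ib_i,\qquad A=\sum a_i.$$

We regard these as functions of $u\in\mathcal W$, of $s=1+O(n^{-\alpha})$, and of the means $x_iI_{\{x_i>t\}}$, $t\in\mathcal W$. The number of nonzero means is $R(t)=O(u_*V_*)$.

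STEP 1. *Derivatives.* The zero means contribute $(1+o(1))2n\phi(u)\asymp u_*V_*$ to $A$. The others contribute at most

$$CN(t,t+\ell^{1/4}]+R(t)e^{-\sqrt\ell/4}=O(\ell^{1/4}V_*).$$

By Lemma 1(b), it follows that $A\sim\rho(u)\asymp u_*V_*$.

For any mean $m$, the quantities $a$, $\partial_ua$ and $\partial_sa$ are bounded, and $b+|\partial_sb|+|\partial_mb|\le Cu^2$. For $m=0$ we also have $|\partial_ua|+|\partial_sa|\le Cu^2a$. Since $R(t)=O(A)$, we get $\sum_i(|\partial_ua_i|+|\partial_sa_i|)\le Cu^2A$. The identity

$$\partial\bar b=\frac1A\sum a_i\,\partial b_i+\frac1A\sum(b_i-\bar b)\,\partial a_i$$

now gives $|\partial_u\bar b|+|\partial_s\bar b|\le Cu^4$.

Further, $\partial_uB=u^2A$. From (4) and $|\partial_sD|\le Cu^3\phi(u)$ we obtain $|\partial_sB|\le Cu^4V_*$. Therefore

$$\partial_uG\sim u_*^2\rho(u),\qquad|\partial_sG|+|\partial_sB|\le Cu_*^4V_*.\tag{18}$$

In particular, the zero of $G_t$ is unique.

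STEP 2. *One new detection.* The $x_i$ are a.s. distinct. When $t$ moves down across $x_i\in\mathcal W$, two things change.

First, $s_t^2$ decreases by $x_i^2/n$. By (18), this changes $G$ by $O(u_*^6V_*/n)=o(1)$.

Second, the $i$-th mean changes from $0$ to $x_i$. By (16), $B$ increases by

$$b(u;x_i,s)-b(u;0,s)=\big(\tfrac12+o(1)\big)u_*^2.$$

The quantities $\sum a_lb_l$ and $A$ change by $O(u^2)$ and $O(1)$, so $\bar b$ changes by $O(u^2/A)=o(1)$.

Summing over the observations in $(t',t]$, we obtain, uniformly for $u\in\mathcal W$,

$$G_{t'}(u)-G_t(u)=\big(\tfrac12+o(1)\big)u_*^2N(t',t].$$

Take $u=T(t)$ and integrate the first relation in (18) between $T(t')$ and $T(t)$. This gives the monotonicity of $T$ and (8). ∎

Let $\|t-t'\|$ denote the $\Lambda$-mass of the interval between $t$ and $t'$. By (8) and Lemma 2(a),

$$\|T(t)-T(t')\|\le0.6\,\|t-t'\|+C\ell.\tag{19}$$

Consequently, for every fixed point $\hat t$ of $T$ and every $t\in\mathcal W$,

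$$\|t-\hat t\|\le2.5\,\|t-T(t)\|+C\ell.\tag{20}$$

### A.7. Proof of Theorem 1

The map $T$ is nondecreasing and takes finitely many values. Each of its orbits is therefore monotone and eventually constant, which gives existence.

By Proposition 1(i) and (iv), every self-consistent $t\ge3$ belongs to $\mathcal W$. Writing $t=z(w)$, part (ii) gives $e^{-w}=1+o(1)$. Hence $t^2=u_*^2+o(1)$.

By (20), two fixed points are at distance $O(\ell)$. By Lemma 2(a), there are $O(\ell)$ observations between them. ∎

### A.8. Proof of Theorem 2

Put $\beta_*=\beta_n/\sigma^2\sim hu_*^3j_*/(2-Y)$. By (10), $p=o(\beta_*)$ and $\beta_*\le Cpu_*^2$.

STEP 1. Let $u$ be deterministic, with $u\sim u_*$ and $V(u)=O(u_*V_*)$. Set $\xi_i=x_i^2I_{\{x_i\le u\}}-U_i^2$. We show that

$$\frac1n\sum_i\xi_i=\beta_*-hu^2V(u)+o_P(\beta_*),\tag{21}$$

and that the same holds with $E[\xi_i|J]$ in place of $\xi_i$.

Integrate $y^2$ over $[-u,u]$ against the three terms in (13). By (12), the first term gives

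$$1+E\mu'^2-\int_{|y|>u}y^2f(y)\,dy=1-hu^2V(u)+o(\beta_*).$$

In the second term, the region $\ell^{1/4}\le|y|\le u$ gives $(1+o(1))\beta_*$, by (14) and (11). The region $|y|<\ell^{1/4}$ gives at most

$$C\int(y^2\wedge\ell^{1/2})\,\Pi''(dy)\le Ch\ell^{3/4}j(\ell^{1/4})=o(\beta_*).$$

The third term is $O(\lambda^2u^3)$, and the factor $e^{-\lambda}$ has an effect $O(p)$. So $E\xi_1=\beta_*-hu^2V(u)+o(\beta_*)$.

The event that $\mu''$ has a jump contributes $O(\lambda u^4)$ to $E\xi_1^2$. On its complement,

$$\xi_1=2U\mu'+\mu'^2-(U+\mu')^2I_{\{|U+\mu'|>u\}},$$

which contributes $O(p+hu^4V(u))$. Thus $E\xi_1^2\le Cp\ell^2$. Since $np=n^{Y/2+o(1)}$, the standard deviation of the average in (21) is $o(p)$. This proves (21). The variables $E[\xi_i|J]$ are independent, with the same mean and no larger variance, so they satisfy (21) too.

STEP 2. Note that

$$TRV(\sigma\sqrt h\,u)-\sigma^2=Z_n+\frac{\sigma^2}n\sum_i\xi_i.$$

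At $u=z(\pm1)$ we have $hu^2V(u)=o(\beta_*)$. Since $TRV$ is monotone and $\hat\varepsilon/(\sigma\sqrt h)\in\mathcal W$, (ii) follows.

Next, define

$$u_\circ^2=u_*^2-\log\frac{\pi\ell}{2(2-Y)}.$$

For fixed $w$ and $u^2=u_\circ^2+2w$, (6) gives $hu^2V(u)\sim\beta_*e^{-w}$. The right-hand side of (21) is then $\beta_*(1-e^{-w}+o_P(1))$.

Rule (5) also holds for the true function $F(\cdot\,;\sigma,\mathbf m)$, with $\sum_iE[\xi_i|J]$ in the role of $B$. Since $n\beta_*\gg\ell$, taking $w$ small and of either sign gives $\bar\varepsilon^{\,2}=\sigma^2h(u_\circ^2+o_P(1))$. Together with Theorem 1, this is the first claim in (i).

The conditional bias of $TRV$ is continuous, negative at $0$, and w.h.p. positive at $u=u_*$. It therefore vanishes at some lower level. There cMSE equals the conditional variance, which is at most

$$\sigma^4h^2\sum_iE[x_i^4;x_i\le u_*\,|\,J].$$

This is $O_P(h)$, because $E[x_1^4;x_1\le u_*]\le C+\lambda u_*^4=O(1)$.

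Finally, w.h.p. $\hat\sigma^2=\sigma^2(1+O(n^{-\alpha}))$, and Theorem 1 gives $\check\varepsilon^{\,2}=\sigma^2h(u_\circ^2+o_P(1))$. Bounding $\check\varepsilon$ between the levels with $u^2=u_\circ^2\pm2w$, and letting $w\downarrow0$, proves (iii). ∎

### A.9. Proof of Theorem 3

Put $t_r=\varepsilon_r/(\sigma\sqrt h)$. By (9), outside an event of arbitrarily small probability we have $z(1)<t_0\le K\sqrt\ell$ for a suitable $K$.

STEP 1. *The descent.* Induction with Proposition 1(ii) and (iii) gives, for all $r$,

$$\max\{t_0-(1+\gamma)rd,\ z(-1)\}\le t_r\le\max\{t_0-(1-\gamma)rd,\ z(\log\ell)\}.$$

Since $\gamma$ is arbitrary, (ii) follows.

The sequence decreases until it enters $\mathcal W$, which it does at a time $r_0=O(\sqrt\ell)$. At that time $t_{r_0}=z(w)$ with $0.1<w\le1$. By Proposition 1(ii), $t_{r_0+1}=z(w')$ with $w'\le w/2+o(1)$, so $t_{r_0+1}<t_{r_0}$. Since $T$ is nondecreasing and takes finitely many values, (i) follows.

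STEP 2. *Halving.* Let $e_r=\|t_r-t_{r+1}\|$. By Step 1, and since $\rho\asymp u_*V_*$ on $\mathcal W$, we have $e_{r_0}\asymp V_*=n^{Y/2+o(1)}$. By (8) and Lemma 2(a), $e_{r+1}=(\frac12+o(1))e_r$ whenever $r\ge r_0$ and $e_r\ge\ell^2$.

Hence the first $r_1\ge r_0$ with $e_{r_1}<\ell^2$ satisfies

$$r_1=\big(\tfrac Y2+o(1)\big)\log_2n.$$

Moreover $\tau\ge r_1$, and (20) gives $\|t_{r_1}-t_\tau\|\le3\ell^2$. It remains to show that $\tau-r_1=o(\ell)$. For this we need to improve Lemma 2(a) near the random point $t_\tau$.

STEP 3. *W.h.p., every interval $I\subset\mathcal W$ lying within distance $3\ell^2$ of a fixed point of $T$ satisfies*

$$N(I)\le1.5\,\Lambda(I)+\sqrt\ell.\tag{22}$$

Partition $\mathcal W$ into cells of equal $\Lambda$-mass, this mass being in $[\ell^3,2\ell^3]$. Let $\mathcal G$ be the $\sigma$-field recording, for each $i$, the cell of $x_i$ if $x_i\in\mathcal W$, and the value of $x_i$ otherwise. Given $\mathcal G$, the points in $\mathcal W$ are independent, and each has law $\Lambda$ conditioned on its cell.

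Let $(x_i')$ be a conditionally independent copy of $(x_i)$ given $\mathcal G$. It has the same law as $(x_i)$, so w.h.p. all the previous conclusions hold for both samples. We use primes for the objects built from the copy.

Let $t^\circ$ be a cell endpoint nearest to the largest fixed point of $T'$. By (19), $\|t^\circ-T'(t^\circ)\|\le C\ell^3$.

The same indices exceed $t^\circ$ in the two samples. There are $O(V_*)$ points in $\mathcal W$, and each cell has length $O(\ell^3/(u_*V_*))$. Thus $\sum_i|x_i-x_i'|\le C\ell^3$. Using $|\partial_mb|\le Cu^2$, (18) and $|G-B|\le u^2/2$, we get

$$\sup_{u\in\mathcal W}|G_{t^\circ}(u)-G'_{t^\circ}(u)|\le Cu_*^2\ell^3.$$

By (18) again, $\|T(t^\circ)-T'(t^\circ)\|\le C\ell^3$. By (20), every fixed point of $T$ is then within distance $C\ell^3$ of $t^\circ$.

Now condition on $\mathcal G$ and on the copy. This fixes $t^\circ$ and does not alter the conditional law of $(x_i)$ given $\mathcal G$. Consider the $\mathcal G$-measurable event that each cell contains at most $1.1$ times its expected number of points; its probability tends to one. On it, $N(I)$ is a sum of conditionally independent indicators with mean at most $1.1\Lambda(I)$. Since $1.1(e^{1/2}-1)<0.75$, Chernoff's bound gives

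$$P\Big(N(I)>1.5\,\Lambda(I)+\tfrac12\sqrt\ell\ \Big|\ \mathcal G,(x_i')\Big)\le e^{-\sqrt\ell/4}.$$

Take a grid in $\mathcal W$ with mesh of $\Lambda$-mass one, and apply this bound to the $O(\ell^6)$ grid intervals within distance $C\ell^3$ of $t^\circ$. Enclosing a general $I$ in a grid interval proves (22).

STEP 4. *Stopping.* For $r\ge r_1$, let $S_r=N(t_\tau,t_r]$. By (8), $\Lambda(t_\tau,t_{r+1}]\le0.6S_r$. Then (22) gives

$$S_{r_1}\le5\ell^2,\qquad S_{r+1}\le0.9S_r+\sqrt\ell.$$

After $O(\log\ell)$ further steps, $S_r\le11\sqrt\ell$.

The integers $S_r$ are nonincreasing. If $S_{r+1}=S_r$, then no observation lies in $(t_{r+1},t_r]$, and so $t_{r+2}=t_{r+1}$. Therefore $\tau\le r_1+O(\sqrt\ell)$, and (iii) is proved. ∎

### A.10. Proof of Theorem 4

The function $\sigma(\cdot)/\sigma$ has mean square one and is not a.e. constant. Hence there is $\gamma>0$ such that, for large $n$, at least $\gamma n$ of the $\varsigma_i$ exceed $1+2\gamma$. It follows that $Q(t)\ge\gamma n\bar\Phi(t/(1+2\gamma))$.

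For $t\le n^{1/4}$, Lemma 2(b) gives $D(t,s_t)\le D(t,1+\gamma)$, and the latter is $o(\bar\Phi(t/(1+2\gamma)))$ as $t\to\infty$. For $t>n^{1/4}$, it gives $nD(t,s_t)\le1$. By Lemma 4, after enlarging $K_0$, we obtain w.h.p.

$$t\ge K_0\ \Longrightarrow\ \text{all zeros of }G_t\text{ are smaller than }t.\tag{23}$$

In particular, no $t\ge K_0$ is self-consistent.

Now let $t\le K_0$, with $s_t>0$. We have $s_t\le2$. For $0\le m\le u/2$, the event $|m+s_tU|>u$ implies $|s_tU|>u/2\ge m$. Hence

$$b(u;m,s_t)-s_t^2\ge m^2-4D(u/2,2).$$

For any $m$, the left-hand side is at least $-4$. Thus, for $u\ge2K_0+2$,

$$B_t(u)\ge K_0^2\,N(K_0,K_0+1]-4nD(u/2,2)-4R(u/2).$$

W.h.p. the first term is at least $cn$. For a sufficiently large fixed $u=K_1$, the other two terms total at most $cn/2$ in modulus, by (17) and Lemma 2(a). By (5), every step from $t\le K_0$ ends below $K_1$. Together with (23), this shows that a run never leaves $(0,K_1]$ once it has entered it.

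There are at most $n+1$ distinct functions $G_t$. Each is real analytic and has its zeros in a compact subset of $(0,\infty)$. So the levels $t_r$ take finitely many values. By (23) they decrease strictly while they exceed $K_1$, and therefore every run enters $(0,K_1]$.

This proves (i) and (ii), with $K=\sigma K_1$. Finally, Lemma 2 gives $TRV(K\sqrt h)/IV=s_{K_1}^2\to\Theta(K_1)<1$ in probability, which is (iii). ∎
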